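# CLOSED ROUTES AND THE CIRCULAR LAYOUT PROBLEM WITH CONSERVED FLOW

Claude

*Autonomous unpublished manuscript*

### An almost linear cutwidth bound and an almost quadratic Erdős–Pósa bound for Eulerian digraphs

## Abstract

In this paper we study the Circular Layout Problem (CLP) for an integer flow matrix that is conserved at every station, that is, for an Eulerian digraph with parallel arcs. Let $\nu$ be the largest number of closed routes into which the flow can be divided. We prove that the stations can be sequenced so that at most $\nu^{1+o(1)}$ units of flow pass between any initial segment and the remaining stations. The exponent 1 is best possible. It follows that some set of $\nu^{2+o(1)}$ arcs meets every closed route. Neither bound depends on the number of stations.

On a loop of length $C$, the optimal cost therefore lies between $C\nu$ and $C\nu^{2+o(1)}$, and it is at most $C\nu^{1+o(1)}$ if travel is allowed in both directions. Both $\nu$ and an optimal unidirectional layout of $n$ stations can be computed in time $2^{\nu^{1+o(1)}}n^{O(1)}$. The main tool is a splitting-off theorem for acyclic flows which approximately preserves all cuts between terminals at once.

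&nbsp;

An exact procedure for a layout problem needs a way to prove that no cheaper layout exists. On a unidirectional loop the simplest such proof is a division of the flow into closed routes, since each route costs at least one lap wherever the stations are placed.

Bozer and Rim (1989) sought an exact bound in a linear program, whose value is at least that of every such division. Their program is not always exact, as we recall below, and the conserved-flow problem is NP-hard. It is then natural to ask how much of the cost of a layout is explained by closed routes. In particular, can a flow be congested in every sequence of its stations and still contain few closed routes?

We show that a conserved flow cannot. If every sequence has a cut carrying $w$ units, then the flow divides into $w^{1-o(1)}$ closed routes.

## 1. PROBLEM DESCRIPTION AND APPLICATIONS

Let $\mathbf F=(f_{ij})$ be a nonzero $n\times n$ matrix of nonnegative integers with zero diagonal. We assume throughout that flow is *conserved*, i.e., $\sum_j f_{ij}=\sum_j f_{ji}$ for every station $i$. Let $D$ be the digraph with $f_{ij}$ arcs from $i$ to $j$. A *closed route* is a directed cycle. We use the following notation.

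- $\nu$ is the maximum number of arc-disjoint directed cycles.
- $\tau$ is the minimum number of arcs meeting every directed cycle. Equivalently, it is the minimum number of backward arcs in a sequence of the stations.
- $\delta(X)$ is the number of arcs with exactly one end in $X$. In $D$, half of these enter $X$ and half leave it.
- $\mathrm{cw}$, the *cutwidth*, is the least $w$ for which some sequence has $\delta(X)\le w$ for all its initial segments $X$.

The CLP asks for an assignment of the stations to $n$ given sites on a loop of length $C$ that minimizes the sum of flows times clockwise distances. Measure positions from a fixed point of the loop. The distance from $i$ to $j$ is the difference of their positions, plus $C$ if $j$ precedes $i$. The position terms cancel by conservation. Hence, as Bozer and Rim observed, the spacing of the sites is immaterial, and the optimal cost is

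$$Z^*=C\tau. \tag{1}$$

For $C=n$, their relaxation $LP^*$ minimizes $\sum f_{ij}d_{ij}$ over $d\ge0$ subject to

$$\sum_{j\ne i}d_{ij}=\frac{n(n-1)}2,\qquad d_{ij}+d_{ji}=n,\qquad d_{ik}\le d_{ij}+d_{jk}\le d_{ik}+n. \tag{2}$$

Every closed route has $d$-length at least $n$, so $n\nu\le LP^*\le n\tau$.

The second inequality can be strict, contrary to Theorem 5 of their report. An example is the 3-fence of Grötschel, Jünger and Reinelt (1985) with one balancing station. Take stations $z,a_1,a_2,a_3,b_1,b_2,b_3$, with unit flows on the pairs $(z,b_i)$, $(a_i,z)$, $(a_i,b_i)$ and $(b_i,a_j)$ for $j\ne i$. Give these four kinds of pairs the distances $5/2$, $5/2$, $3/2$ and $2$, and use $7/2$ between two $a$'s or two $b$'s. This extends to a solution of (2) of cost $31.5$. However, a sequence starting at $z$ has three backward arcs into $z$, and needs two more to meet the three cycles $a_ib_ia_jb_j$. Thus $Z^*\ge35$.

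Our results bound the layout from above in terms of $\nu$ alone. All logarithms are to base 2. For a suitable absolute constant $c$, put

$$\Gamma(\nu)=2^{\,c\sqrt{\ell}\,(\log \ell)^2},\qquad \ell=\log(\nu+4),$$

so that $\Gamma(\nu)=\nu^{o(1)}$. Theorem 3 states that every conserved integer flow satisfies

$$\mathrm{cw}\le\nu\,\Gamma(\nu)\qquad\text{and}\qquad\tau\le\nu^2\,\Gamma(\nu). \tag{3}$$

Two stations exchanging $\nu$ units in each direction have cutwidth $2\nu$, so the first exponent cannot be lowered. We apply (3) to unidirectional loops, to bidirectional loops, and to dividing a flow into as many closed routes as possible.

## 2. LITERATURE REVIEW

Perrot and Pham (2015) show that computing $\tau$ is NP-hard for Eulerian digraphs. The equality $\tau=\nu$ holds for planar digraphs (Lucchesi and Younger 1978) and for Eulerian digraphs with a linkless embedding (Seymour 1996). For arbitrary digraphs, Reed, Robertson, Seymour and Thomas (1996) prove that $\tau$ is bounded by a function of $\nu$, which is the directed form of the theorem of Erdős and Pósa (1965). Their function grows extremely fast. The work of Hatzel, Kreutzer, Milani and Muzi (2024) yields a tower of exponentials of fixed height. Much better bounds hold when the cycles may be fractional (Seymour 1995) or may overlap (Masařík, Muzi, Pilipczuk, Rzążewski and Sorge 2019).

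The closest study is that of Gutin, Jones, Sheng and Wahlström (2014). They use the theorem of Reed et al. to show that an Eulerian digraph has either $k$ arc-disjoint cycles or cutwidth bounded in terms of $k$. They derive a fixed-parameter algorithm, and ask whether $\tau$ is polynomial in $\nu$ for Eulerian digraphs. The bounds (3) answer this question and give the optimal exponent for the cutwidth.

Eulerian digraphs of large width have also been studied through grids (Johnson 2002; Cavallaro, Kawarabayashi and Kreutzer 2024). That approach starts from an excluded grid theorem and its polynomial loss; our proof uses no grid. For digraphs without parallel arcs, Alon, McDiarmid and Molloy (1996) and Huang, Ma, Shapira, Sudakov and Yuster (2013) bound $\nu$ from below in terms of degrees.

The splitting-off theorems of Jackson (1988) and Frank (1989) preserve the connectivity between pairs of vertices in an Eulerian digraph. We need to preserve the cuts between arbitrary sets of terminals. Chuzhoy (2012) constructs small undirected graphs with this property by contraction, an operation that can create directed cycles. Chekuri and Chuzhoy (2015) construct topological minors of polynomial size that nearly preserve treewidth.

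Several ingredients of our proof are borrowed. Averaging probability vectors along matchings comes from the cut-matching game of Khandekar, Rao and Vazirani (2009), and the entropy potential from Khandekar, Khot, Orecchia and Vishnoi (2007). We also use the isolating cuts of Dahlhaus et al. (1994). Lemma 1 combines trek separation (Sullivant, Talaska and Draisma 2010) with a truncation of paths in the spirit of Conforti, Hassin and Ravi (2003). Lemma 3 is a form of the standard expander decomposition, and the recursion in Theorem 3 follows Robertson and Seymour (1995).

## 3. THE CONSERVED-FLOW PROBLEM

A digraph with few arcs and a large value of $\tau$ has many disjoint short cycles. We will therefore shrink the flow, without creating closed routes and without greatly reducing its cuts. We first do so for acyclic flows, and subsequently extend the result.

A *network* is a digraph in which each vertex is one of the following: a *source* (one arc, which leaves it), a *sink* (one arc, which enters it), a *plain vertex* (one arc in and one out), or a *crossing* (two arcs in and two out). To *split* a crossing is to replace it by two plain vertices, each receiving one entering and one leaving arc. A *splitting* of a network is obtained by splitting some of its crossings. It increases neither $\nu$ nor $\tau$.

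Suppose some vertices of a digraph $G$ are designated as *terminals*, and let $\chi$ color them 0 or 1. In a coloring of all the vertices, an arc is *cut* if its ends have different colors. Let $\mathrm{cut}_G(\chi)$ be the least number of cut arcs in an extension of $\chi$. Subdividing an arc does not change this number.

### 3.1. The Acyclic Case

In this subsection the terminals are the sources and the sinks. Recoloring one of them changes $\mathrm{cut}_G$ by at most one.

The arcs of an acyclic network $S$ can be partitioned into paths from sources to sinks. We call such a partition a *routing*, and its paths *wires*. For a set $W$ of wires, $S[W]$ is the network formed by their union.

Let $\mathcal J$ be a partition of the sources into *classes*. For $J\in\mathcal J$, let $U_J$ minimize $\delta$ among the vertex sets that contain $J$ and no other source, and let it be inclusion-minimal subject to this. These sets are pairwise disjoint, because $\delta(U\setminus U')+\delta(U'\setminus U)\le\delta(U)+\delta(U')$. Define

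$$\lambda(S,\mathcal J)=\sum_{J}\delta(U_J),\qquad m(\mathcal J,\chi)=\sum_J\min_{a\in\{0,1\}}|\{i\in J:\chi(i)=a\}|.$$

If $\lambda$ is large, many wires from different classes can be made to meet. If it is small, a few wires carry all the connections between classes. The next two lemmas make this precise.

**Lemma 1.** Let $S$ be an acyclic network with at most $2^L$ sources, where $L$ is a positive integer. Then some routing contains at least $\lambda(S,\mathcal J)/(8L)$ disjoint pairs of wires such that the two wires of each pair start in different classes and share a crossing.

**Proof.** Write $\lambda=\lambda(S,\mathcal J)$ and number the classes in binary. Each of the $L$ digits divides the sources into two sets. Delete a minimum undirected cut for each division. Then no component contains sources of two classes, so at least $\lambda/2$ arcs have been deleted. Hence some division $(A,B)$ cannot be separated by fewer than $\lambda/(2L)$ arcs.

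Take $S$ and a reversed copy of $S$, with unit capacities. Join each vertex to its copy by an arc of infinite capacity, and let $k$ be the maximum flow from $A$ to the copy of $B$. This gives arc-disjoint paths $P_1,\dots,P_k$ from $A$, and arc-disjoint paths $P'_1,\dots,P'_k$ from $B$, where $P_i$ and $P'_i$ end at the same vertex of $S$. It also gives arc sets $F_A,F_B$ with $|F_A|+|F_B|=k$, such that the set $R$ reachable from $A$ in $S-F_A$ contains no vertex reachable from $B$ in $S-F_B$.

At most $|F_A|$ arcs leave $R$. In any routing, an entry of a wire into $R$ either follows an exit from $R$, or is the first entry of a wire from $B$. Such a wire contains an arc of $F_B$. So at most $k$ arcs enter $R$. Since $R$ separates $A$ from $B$, we obtain $2k\ge\lambda/(2L)$.

Now scan the vertices in topological order. While an unmatched $P_i$ and an unmatched $P'_j$ both contain the current vertex, match them and truncate both there. For each $i$, at least one of $P_i,P'_i$ becomes matched. Thus there are at least $k/2$ matches.

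The truncated paths are arc-disjoint, for if $P_i$ and $P'_j$ shared an arc $uv$, both would have remained unmatched after $u$ was scanned. In particular, each matched pair ends at a crossing. By conservation and acyclicity, the truncated paths extend to a routing. ■

**Lemma 2.** Fix a routing of an acyclic network $S$ and a partition $\mathcal J$. There is a set $W_0$ of at most $2\lambda(S,\mathcal J)$ wires such that, for every $W\supseteq W_0$ and every coloring $\chi$ of the terminals,

$$\mathrm{cut}_S(\chi)\le3\,\mathrm{cut}_{S[W]}(\chi)+5\,m(\mathcal J,\chi)+z, \tag{4}$$

where $z$ is the number of wires outside $W$ whose two ends have different colors.

**Proof.** Begin with the wires that contain a boundary arc of some $U_J$. There are at most $\lambda(S,\mathcal J)$ of them. Every other wire stays inside the set $U_J$ in which it starts.

We enlarge $W_0$ until, for each $J$, the boundary arcs of $U_J$ are joined to sources of $J$ by arc-disjoint undirected paths of $S[W_0]$ running inside $U_J$. Call these paths *links*. Take a maximum undirected flow in $S[W_0]$ from $J$ to the complement of $U_J$, and suppose its value is less than $\delta(U_J)$. Let $Y$ be the set of vertices of $U_J$ from which the complement can be reached in the residual graph. It contains no source.

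If no wire outside $W_0$ visits $Y$, then $\delta(U_J\setminus Y)$, computed in $S$, equals the flow value. This contradicts the choice of $U_J$. So some such wire visits $Y$. It starts in $J$, and adding it to $W_0$ increases the flow. Hence at most $\delta(U_J)$ additions are needed for $J$.

Suppose first that each class $J$ has a single color $a_J$. Let $\psi$ be an optimal extension of $\chi$ to $S[W]$, with $k$ cut arcs. Color all of $U_J$ with $a_J$, and use $\psi$ on the remaining vertices, which lie only on wires of $W_0$.

An arc that is now cut was either cut by $\psi$, or is a boundary arc with a recolored end. In the latter case, the link to that end contains an arc inside $U_J$ that is cut by $\psi$. These charges are distinct, so at most $k$ arcs are cut.

It remains to restore, at unit cost each, the sinks in $U_J$ whose prescribed color is not $a_J$. At most $z$ of them lie on wires outside $W$. From any other such sink, follow its wire backward inside $U_J$ to a source or a boundary arc, and in the second case continue along the link. This walk contains an arc cut by $\psi$, and no arc lies on more than two such walks. The total is at most $3k+z$.

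In general, recolor $m=m(\mathcal J,\chi)$ sources to make every class monochromatic. This changes each of $\mathrm{cut}_S$, $\mathrm{cut}_{S[W]}$ and $z$ by at most $m$, which gives (4). ■

The classes will be chosen with the help of probability vectors. Two such vectors are *far* if their total variation distance exceeds $1/2$. Given vectors $(p_i)_{i\in I}$, a coloring $\chi$ of $I$, and a 0–1 vector $g$ on the coordinates, the *discrepancy* of $i$ is $|\chi(i)-\langle p_i,g\rangle|$. To *average* two vectors is to replace each by their mean.

**Lemma 3.** Let $|I|\le2^L$ and $u>0$. For any probability vectors $(p_i)_{i\in I}$, there are a partition $\mathcal J$ of $I$ and a set of at most $u$ *outliers* such that:

(a) two indices in different classes have far vectors, unless one of them is an outlier;

(b) for all $\chi$ and $g$, the number $m(\mathcal J,\chi)$ is at most $4(1+L|I|/u)$ times the total discrepancy of $I$.

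**Proof.** See Appendix.

**Lemma 4.** Averaging two far vectors raises the sum of their entropies by at least $1/4$. Averaging $p_i$ and $p_j$ does not change the total discrepancy if $\chi(i)=\chi(j)$, and raises it by at most 1 otherwise.

**Proof.** See Appendix.

Let $q(x)$ be the least positive integer $q$ with the following property: every acyclic network $G$ with $b\le x$ sources has a splitting $H$ with at most $qb$ crossings such that $\mathrm{cut}_G(\chi)\le q\,\mathrm{cut}_H(\chi)$ for all $\chi$.

For $x\ge1$ we have $q(x)\le2x$. Indeed, fix a routing and consider the graph in which two wires are adjacent if they meet. Keep one crossing for each edge of a spanning forest, and split the others along the routing. Then $\mathrm{cut}_H(\chi)=0$ implies $\mathrm{cut}_G(\chi)=0$, while $\mathrm{cut}_G(\chi)\le2b$ always.

The next lemma is the central step of the paper. The large parameter $K$ enters its bound only additively.

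**Lemma 5.** Let $K\ge2$, and let $L$ be a positive integer with $1\le x\le2^L$. Then

$$q(x)\le c_1L^7\big(q(x/K)+K^2\big),$$

where $c_1$ is an absolute constant.

**Proof.** Let $G$ have $b\le x$ sources. By the preceding remark we may assume $b\ge16K$. Put

$$q=q(x/K),\qquad t=\frac b{4K},\qquad p=\Big\lceil\frac t{8L}\Big\rceil.$$

Suppress the plain vertices and list the crossings in topological order. Exactly $b$ arcs leave the set consisting of the sources and an initial part of this list. Plain vertices inserted on these arcs form a *front*. The sources are the first front and the sinks are the last. The network between two fronts is a *slab*.

We process $G$ one slab at a time. The vertices of the current front carry the labels $1,\dots,b$. Label $i$ holds two probability vectors $\mu_i$ and $\rho_i$, both initially the $i$th unit vector. The vectors $\mu_i$ will record connections made through crossings that we keep directly. The vectors $\rho_i$ will record connections made through subnetworks that we treat recursively.

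*Step 1.* Apply Lemma 3 to all the $\mu_i$, with $u=p/4$, to obtain a partition $\mathcal J$. Let $S$ be the shortest slab beginning at the current front with $\lambda(S,\mathcal J)\ge t$. If there is none, let $S$ be the rest of $G$ and call it *final*.

Extending a slab by one crossing merges two of its sinks. Only a set $U_J$ containing exactly one of these sinks is affected, and removing that sink raises its boundary by at most one. The sets $U_J$ are disjoint, so $\lambda$ rises by at most two. Hence $\lambda(S,\mathcal J)\le t+2$.

*Step 2.* By Lemma 1, fix a routing of $S$ with $p$ disjoint pairs of meeting wires from different classes. For the final slab, use any routing and no pairs. Let $W$ consist of the paired wires and the wires supplied by Lemma 2. Then

$$|W|\le2(t+2)+2p\le4t=b/K.$$

*Step 3.* For the final slab, put $W'=W$. Otherwise apply Lemma 3 to the vectors $\rho_i$ of the wires in $W$, with $u=p/(64L)$, to obtain a partition $\mathcal J'$. There are two cases.

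- *Type I: $\lambda(S[W],\mathcal J')>p/4$.* Put $W'=W$. By Lemma 1, at least $p/(32L)$ disjoint pairs of labels from different classes of $\mathcal J'$ are joined by arc-disjoint undirected paths in $S[W]$. At least $p/(64L)$ of these pairs contain no outlier. Average $\rho$ on each such pair.

- *Type II: $\lambda(S[W],\mathcal J')\le p/4$.* Apply Lemma 2 to $S[W]$ and $\mathcal J'$, with the routing of Step 2. Let $W'$ be the resulting set of at most $p/2$ wires. At least $p/4$ of the pairs of Step 2 avoid both $W'$ and the outliers of Step 1. For each such pair, *keep* one common crossing and average $\mu$. Then *reset* $\rho_i$, for every $i\in W$, to the unit vector of a new coordinate of its own.

*Step 4.* Since $|W'|\le x/K$, we may replace $S[W']$ by a splitting as in the definition of $q$. Split every other crossing of $S$ along the routing, except those kept in Step 3. Pass the labels to the next front along the wires outside $W'$, and along any routing of the splitting of $S[W']$.

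Let $H$ be the resulting splitting of $G$.

*The number of crossings.* The total entropy of the $\mu_i$ never exceeds $bL$. By Lemmas 3(a) and 4, each slab of Type II raises it by at least $p/16$. So there are at most $16bL/p=O(KL^2)$ such slabs, and they perform $O(bL^2)$ resets.

The vectors $\rho_i$ therefore use $O(bL^2)$ coordinates, and each has entropy $O(L)$. The resets remove $O(bL^3)$ entropy in all. Each slab of Type I adds at least $p/(256L)$. So there are $O(bL^4/p)=O(KL^5)$ slabs altogether. Each retains at most $4tq+p$ crossings, and $H$ has $O(L^5qb)$ crossings.

*The cuts.* Let $\chi$ be a coloring of all the vertices of $H$ with $k$ cut arcs, of which $k_S$ lie in the slab $S$. It colors every front, and therefore the labels at every stage. The colorings of the slabs can be combined, so

$$\mathrm{cut}_G(\chi)\le\sum_S\mathrm{cut}_S(\chi). \tag{5}$$

By Step 4, $\mathrm{cut}_{S[W']}(\chi)\le qk_S$. The wires outside $W'$ are paths of $H$, so at most $k_S$ of them have differently colored ends. Apply (4) to $S$, and for Type II apply it again to $S[W]$. This gives

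$$\mathrm{cut}_S(\chi)\le(9q+4)k_S+5\,m(\mathcal J,\chi)+15\,m(\mathcal J',\chi), \tag{6}$$

where the last term is present only for Type II.

Every coordinate of our vectors was created at a front vertex. Let $g$ assign to it the color of that vertex. A newly created unit vector then has discrepancy zero. At most $k_S$ labels change color in passing through $S$, and each change adds at most 1 to the discrepancy.

If $\mu$ is averaged on two labels of different colors, their wires meet in $H$, and one of them contains a cut arc of that slab. By Lemma 4, the total discrepancy of $\mu$ never exceeds $2k$. Lemma 3(b) gives $m(\mathcal J,\chi)=O(KL^2k)$ in each slab. Hence

$$\sum_S m(\mathcal J,\chi)=O(K^2L^7k). \tag{7}$$

In a slab of Type I, the averaged pairs are joined by arc-disjoint paths of $S[W]=S[W']$. So at most $\mathrm{cut}_{S[W']}(\chi)\le qk_S$ of them have different colors. The discrepancy of $\rho$ thus receives a total increase of at most $(q+1)k$ during the whole process.

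In a slab of Type II, Lemma 3(b) bounds $m(\mathcal J',\chi)$ by $O(L^3)$ times the discrepancy of $\rho$ on $W$. The reset then removes exactly that discrepancy. Hence

$$\sum_{S\text{ of Type II}}m(\mathcal J',\chi)=O(L^3qk). \tag{8}$$

Combining (5) through (8) gives $\mathrm{cut}_G(\chi)=O(L^3q+K^2L^7)\,k$, which completes the proof. ■

**Theorem 1.** For $x\ge4$, we have $q(x)\le2^{O(\sqrt{\log x}\,\log\log x)}$. In particular, every acyclic network with $b$ sources has a splitting with at most $b^{1+o(1)}$ crossings that preserves every terminal cut within a factor $b^{o(1)}$.

**Proof.** Let $L=\lceil\log x\rceil$ and $K=2^{\sqrt L}$. After at most $\sqrt L$ applications of Lemma 5, the argument of $q$ is at most $K$, where $q\le2K$. Hence $q(x)\le K^2(2c_1L^7)^{\sqrt L}$. ■

### 3.2. The General Case

We now return to the flow $D$. Two further lemmas are needed.

**Lemma 6.** A digraph with at most $M\ge2$ arcs and at most $\nu$ arc-disjoint cycles, where $1\le\nu\le M$, has a set of $O(\sqrt{M\nu}\,\log^2M)$ arcs meeting all its cycles.

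**Proof.** See Appendix.

**Lemma 7.** Let $D'$ be obtained from $D$ by subdividing some arcs, and regard the new vertices as terminals. There is a network $D_0$ with no sources or sinks, in which these terminals are plain vertices, such that $\nu(D_0)\le\nu$, $\tau(D_0)\le\tau$ and $\mathrm{cut}_{D'}\le2\,\mathrm{cut}_{D_0}$.

**Proof.** See Appendix.

Choose a large absolute constant $c_2\ge1800$, and then a large absolute constant $N_0$. Define

$$N=\max(\tau,N_0),\quad L=\log N,\quad Q=\lceil c_2L^4q(N^2)\rceil,\quad j=\lceil\log L\rceil+1,\quad h_0=Q^{2j+2}\nu.$$

By Theorem 1,

$$h_0\le\nu\cdot2^{O(\sqrt L\,\log^2L)}. \tag{9}$$

Since $\nu\le\tau\le N$, a large $N_0$ ensures that $\tau+2h_0\le N^2$.

**Theorem 2.** Let $h$ be an even integer with $h_0\le h\le2h_0$. Subdivide any $h$ arcs of the conserved flow $D$ by terminals. Then the resulting digraph has a coloring with $h/2$ terminals of each color and at most $h/5$ cut arcs.

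**Proof.** Start from the network $D_0$ of Lemma 7. We construct $D_1,\dots,D_j$ and write $\tau_i=\tau(D_i)$.

In $D_i$, subdivide $\tau_i$ arcs that meet all the cycles. Open each new vertex and each terminal into a sink and a source. This gives an acyclic network with $b_i=\tau_i+h\le N^2$ sources. Apply Theorem 1, close the opened vertices again, and suppress all other plain vertices. Call the result $D_{i+1}$.

Then $\nu(D_{i+1})\le\nu$ and $\tau_{i+1}\le\tau_i$. Also $\mathrm{cut}_{D_i}\le Q\,\mathrm{cut}_{D_{i+1}}$ for every coloring of the $h$ terminals. Moreover, $D_{i+1}$ has at most $3q(N^2)b_i$ arcs. Lemma 6 and the choice of $c_2$ give

$$\tau_{i+1}\le\sqrt{Q\,b_i\,\nu}.$$

Let $r_i=\max(1,\tau_i/h)$. Since $b_i\le2r_ih$ and $\nu\le h/Q^{2j+2}$,

$$\tau_{i+1}\le\frac{h\sqrt{r_i}}{30\,Q^j}. \tag{10}$$

Thus $r_{i+1}\le\sqrt{r_i}$. As $r_0\le N$, we get $r_{j-1}\le2$, and (10) gives $\tau_j\le h/(20Q^j)$.

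Take a sequence of the vertices of $D_j$ with at most $\tau_j$ backward arcs, and an initial segment containing exactly $h/2$ terminals. At most $\tau_j$ arcs enter the segment, and equally many leave it. The corresponding coloring of the terminals therefore extends to the subdivided $D$ with at most $2\cdot Q^j\cdot2\tau_j\le h/5$ cut arcs. ■

**Theorem 3.** Every conserved integer flow satisfies $\mathrm{cw}\le\nu\,\Gamma(\nu)$ and $\tau\le\nu^2\,\Gamma(\nu)$.

**Proof.** Let $\Delta$ be the largest out-flow of a station. The arcs of $D$ can be partitioned into cycles, so $\Delta\le\nu$. Fix $h$ as in Theorem 2, note that $h\ge10\Delta$, and put $w=h+2\Delta$.

We divide the set of stations recursively into two parts, down to single stations, so that every set $X$ that occurs has $\delta(X)\le w$. Suppose $X$ satisfies this bound and $|X|\ge2$. If $\delta(X)\le h$, separate any one station from the others.

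Otherwise, apply Theorem 2 to $h$ of the boundary arcs of $X$, and let $X_a$ be the set of stations of $X$ with color $a$. A boundary arc of $X_a$ is cut, or has a cut half, or carries a terminal of color $a$, or is one of the unselected boundary arcs of $X$. So

$$\delta(X_a)\le\frac h5+\frac h2+2\Delta\le h<\delta(X).$$

In particular, $X_0$ and $X_1$ are both proper subsets of $X$. The recursion produces a binary tree of sets.

Process this tree from the leaves upward. *Mark* a set if its stations outside all previously marked sets contain a directed cycle. These cycles are disjoint, so at most $\nu$ sets are marked. No single station is marked.

For each marked set, delete the arcs leaving either of its children. This deletes at most $\nu w$ arcs. Suppose a cycle survives. It meets a marked set, since otherwise the root would have been marked. Take a minimal marked set that it meets. The cycle is confined to one child $Y$ of this set, and avoids every marked set contained in $Y$. But then $Y$ would have been marked, which is a contradiction. Therefore

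$$\tau\le\nu w. \tag{11}$$

Next, let $\gamma(s)$ be the least number such that every set of the tree containing at most $s$ marked sets can be sequenced with $\delta\le\gamma(s)$ on all initial segments. A set $Y$ containing no marked set is acyclic. In a topological sequence of $Y$, every arc entering an initial segment comes from outside $Y$. By conservation, $\gamma(0)\le w$.

For $s\ge1$, descend from $Y=Y_0$ through $Y_1,Y_2,\dots$ to a single station $Y_r$, always choosing a child that contains the most marked sets. Each sibling $Y_{i-1}\setminus Y_i$ contains at most $\lfloor s/2\rfloor$ marked sets. List the siblings in turn, each in its own best sequence, and finish with $Y_r$. Since $\delta(Y\setminus Y_i)\le2w$, we have $\gamma(s)\le2w+\gamma(\lfloor s/2\rfloor)$. Therefore

$$\mathrm{cw}\le(2\log\nu+3)\,w. \tag{12}$$

Finally, (9) and (11) give $\log\tau\le2\log\nu+O(\sqrt L\log^2L)$. As $L=\log\max(\tau,N_0)$, it follows that $L=O(\log(\nu+4))$. Substituting this in (9), (11) and (12) proves the theorem. It also shows that $h_0\le\nu\,\Gamma(\nu)$. ■

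### 3.3. Bounds and an Exact Procedure for the CLP

**Corollary 1.** For a conserved integer flow and arbitrarily spaced sites on a loop of length $C$,

$$C\nu\le Z^*\le C\nu^2\,\Gamma(\nu).$$

If every move may take the shorter way around the loop, the optimal cost is at most $C\nu\,\Gamma(\nu)$.

**Proof.** The first statement follows from (1) and Theorem 3. For the second, place the stations in a sequence of minimum cutwidth, and let no move use the segment between the last station and the first. Every other segment then carries at most $\mathrm{cw}$ units. ■

**Theorem 4.** For a conserved integer flow, an optimal unidirectional layout and the value of $\nu$ can be computed in time $2^{\nu^{1+o(1)}}n^{O(1)}$. Whether $\nu\ge k$ can be decided in time $2^{k^{1+o(1)}}$ times a polynomial in the input size.

**Proof.** For successive powers of two $h\ge10\Delta$, attempt to construct the tree of Theorem 3. Where a coloring is needed, try all balanced colorings of the $h$ terminals, with one minimum cut computation each. By Theorem 2, this succeeds for some $h\le2h_0\le2\nu\,\Gamma(\nu)$. We then use dynamic programming on the tree.

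For the layout, consider a set $X$ and a sequence of those stations of $X$ that are incident with boundary arcs. There are at most $w$ such stations. Record the least number of backward arcs inside $X$ over all extensions of this sequence to $X$. The table of a parent is obtained by trying all sequences of the at most $2w$ boundary stations of its children. This is valid because sequences of the two children that agree with such a sequence can be merged consistently with it. The root yields $\tau$ and, by (1), an optimal layout.

For $\nu$, pair the entering and leaving arcs at each station of $X$. This produces some closed trails, together with a bijection from the arcs entering $X$ to those leaving it. For each bijection, record the largest number of closed trails. The bijections of two children determine that of their parent and the number of newly closed trails. The maximum at the root is $\nu$.

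Both computations take $2^{O(w\log w)}n^{O(1)}$ steps. For the decision problem, answer affirmatively if $\Delta\ge k$, or if the construction has not succeeded for any $h\le2k\,\Gamma(k)$. Otherwise compute $\nu$. ■

## 4. CONCLUSIONS

In this paper we showed that, for a conserved integer flow, the cutwidth is at most almost linear in the number of closed routes into which the flow can be divided. This gave an almost quadratic bound on the number of laps in an optimal circular layout. It also gave an exact procedure whose exponent is almost linear in $\nu$. The constants are large, and we do not propose the procedure for practical use.

We have not shown that the exponent 2 in the bound on $\tau$ is best possible. Lowering it to 1 would also settle the corresponding question for non-conserved flow, in the following sense. Given any digraph $G$ with $M$ arcs, arrange $M$ copies in a ring, with a new station between consecutive copies. Balance each copy by arcs from the preceding new station and to the following one. The resulting conserved flow has $\tau\ge M\tau(G)$ and $\nu\le M(\nu(G)+1)$. A bound $\tau\le\nu^{1+o(1)}$ would therefore give $\tau(G)\le(\nu(G)+1)M^{o(1)}$ for every digraph.

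We also leave open whether $\Gamma(\nu)$ can be replaced by a power of $\log\nu$.

## Appendix

**Proof of Lemma 3.** Put $\phi=u/(L|I|)$ and begin with the single class $I$. Suppose some class can be partitioned into $A$, $B$ and $R$ so that $1\le|A|\le|B|$, $|R|\le\phi|A|$, and every vector of $A$ is far from every vector of $B$. Replace it by $A$, $B$ and the singletons of $R$, and declare the members of $R$ to be outliers. Repeat while possible.

An index belongs to the part $A$ at most $L$ times, since its class is at least halved each time. So there are at most $\phi L|I|=u$ outliers. Property (a) holds by construction.

For (b), consider a final class. Let $R$ be the set of its members with discrepancy at least $1/4$. Divide the others by color into $A$ and $B$, with $|A|\le|B|$. For $i\in A$ and $i'\in B$ we have $|\langle p_i-p_{i'},g\rangle|>1/2$, so their vectors are far. Since the procedure has stopped, $|A|\le|R|/\phi$.

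The class thus contributes at most $|A|+|R|\le(1+1/\phi)|R|$ to $m(\mathcal J,\chi)$. Also, $|R|$ is at most four times the total discrepancy of the class. Summing over the classes gives (b). ■

**Proof of Lemma 4.** Let $\bar p$ be the mean of $p_i$ and $p_j$. The gain in entropy is the sum of the relative entropies of $p_i$ and $p_j$ with respect to $\bar p$. If the vectors are far, each is at total variation distance more than $1/4$ from $\bar p$. By Pinsker's inequality, each relative entropy is at least $1/8$.

If $\chi(i)=\chi(j)$, both discrepancies are given by the same affine function of the vector, so their sum is unchanged. Otherwise, their sum after averaging is exactly 1. ■

**Proof of Lemma 6.** We use the arc form of the theorem of Seymour (1995). It states that if nonnegative arc weights of total at most $y$ give every directed cycle weight at least 1, then $O\big(y\log(y+4)\log\log(y+4)\big)$ arcs meet all directed cycles.

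Let $r=\sqrt{M/\nu}$. Delete a maximal family of arc-disjoint cycles of length at most $r$. This removes at most $\nu r=\sqrt{M\nu}$ arcs. Every remaining cycle is longer than $r$. So the theorem applies to the remainder, with weight $1/r$ on each arc and $y=M/r=\sqrt{M\nu}\le M$. ■

**Proof of Lemma 7.** Discard isolated stations. Replace each station $v$ of out-degree $d\ge3$ by $d$ directed paths. Every two of these share one crossing, and the crossings are visited in the lexicographic order of the pairs. Attach one entering arc of $v$ to the start of each path, and one leaving arc to its end.

Each replacement is acyclic. So every cycle of $D_0$ projects to a nonempty closed trail of $D'$, which gives $\nu(D_0)\le\nu$ and $\tau(D_0)\le\tau$.

Consider a coloring of $D_0$ that cuts $k_v$ arcs inside the replacement of $v$. All but at most $k_v$ of its paths are monochromatic. These share one color, because they meet pairwise. Give $v$ that color, or either color if there is no such path. At most $2k_v$ ends of original arcs change color at $v$. The resulting coloring of $D'$ therefore has at most twice as many cut arcs. ■
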